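# When Conditional Splitting Makes Skeptical c-Inference Tractable: Two Dichotomies for Local Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a conditional belief base is meant to reduce reasoning to small subbases. We study when this makes skeptical c-inference, that is, inference over all c-representations, tractable. We consider strongly consistent belief bases that are given with a tree of splittings into blocks of bounded size, and queries that are local to the root block. For safe conditional c-solution splittings, with the constraint systems of the blocks given, inference takes polynomial time if adjacent blocks share at most two conditionals or if the tree has bounded height. It is coNP-complete already on paths whose adjacent blocks share three conditionals. For conditional syntax splittings, with no safety condition imposed, inference takes polynomial time if adjacent blocks share at most one atom or if the tree has height one. It is coNP-complete already for two shared atoms and height two. Hence neither bounded treewidth nor bounded tree-depth makes c-inference tractable, unless P = NP. The algorithms for small overlaps rest on a structural theorem: the real solutions of the constraint system for c-representations form a connected set.

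## 1 Introduction

Conditionals $(B|A)$ express defeasible rules, and a central task of nonmonotonic reasoning is to decide what follows from a finite set of them, called a belief base. c-Representations [14] interpret a belief base by charging a numerical impact for each conditional that a world violates. Skeptical c-inference [1] draws the conclusions on which all c-representations agree. It therefore has two sources of difficulty: exponentially many worlds, and infinitely many choices of impacts.

Splitting is the main tool that has been proposed against this difficulty. It originates in belief revision [18] and was carried over to inductive inference in [15]. Conditional syntax splittings let the subbases share atoms [13]. Constraint splittings and c-solution splittings work on the constraint system for the impacts [2]. Recently, Spiegel, Beierle, Kern-Isberner and Hahn [20] introduced conditional versions of the latter two notions, in which subbases share conditionals. They left open how the two compare in computational gain.

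Behind this question lies a basic expectation: if a belief base can be split repeatedly until only small blocks remain, reasoning should become easy. For many nonmonotonic formalisms this is true, since they are tractable for bounded treewidth [11, 17]. In this article we show that it fails for c-inference, and we locate the boundary in terms of the overlap of the blocks and the height of the tree they form.

Throughout, belief bases are strongly consistent, the splitting is part of the input, and the query is local to one block. For c-solution splittings, the input includes the constraint systems of the blocks. Our main contributions are:

- We prove that the real impact vectors solving the constraint system form a connected set, also in the presence of an arbitrary finite prior ranking (Theorem 3).
- For trees of safe conditional c-solution splittings, we show that inference is fixed-parameter tractable in the block size if adjacent blocks share at most two conditionals, or if the height is bounded. With three shared conditionals and unbounded height, it is coNP-complete for blocks of at most 19 conditionals (Theorem 11).
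- For trees of conditional syntax splittings, not necessarily safe, we show that inference is polynomial for fixed block size if adjacent blocks share at most one atom, or if the height is at most one. With two shared atoms and height two, it is coNP-complete for blocks of at most 14 atoms (Theorem 17).
- We separate the notions of [20]. Under the subset reduction $\theta$, fully localized constraint splittings confine a local query to one block, c-solution splittings obey the dichotomy above, and constraint splittings without safety leave inference coNP-hard with a single shared conditional (Propositions 4 and 12).

Sections 2 and 3 provide the background and define splitting trees. Section 4 analyses the solution space. Sections 5 and 6 prove the two dichotomies. Section 7 discusses related work, and Section 8 concludes.

## 2 Formal Basics

Let $\Sigma$ be a finite propositional signature with set of worlds $\Omega=\Omega(\Sigma)$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A conditional $\delta=(B|A)$ is *verified* by the models of $AB$ and *falsified* by the models of $A\overline B$. These sets are denoted by $\mathit{ver}(\delta)$ and $\mathit{fal}(\delta)$. Any two disjoint sets of worlds arise in this way, so we may specify a conditional by giving them.

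For $\rho:\Omega\to\mathbb R$ and a set of worlds or a formula $W$, let $\rho(W)$ be the minimum of $\rho$ over $W$, with $\min\emptyset=\infty$. We say that $\rho$ *accepts* $\delta$ if $\rho(\mathit{ver}(\delta))<\rho(\mathit{fal}(\delta))$. Adding a constant to $\rho$ does not affect acceptance. The *marginal* of $\rho$ on a subsignature is obtained by minimizing over the other atoms. It accepts the same conditionals over that subsignature as $\rho$.

A *belief base* $\Delta$ is a finite set of conditionals. It is *(strongly) consistent* if some $\rho:\Omega\to\mathbb N$ accepts all its members. Here $0\in\mathbb N$. As in [20], we consider consistent belief bases only. Their subbases are consistent as well.

We write $n$ for the length of the input. A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)\,n^{O(1)}$ for a computable function $f$.

## 3 c-Representations and Conditional Splittings

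For a vector $\eta\in\mathbb R_{\ge0}^{\Delta}$ of *impacts*, put $\eta(S)=\sum_{\delta\in S}\eta_\delta$ and
$$\kappa_\eta(\omega)=\eta(\{\delta\in\Delta\mid \omega\in\mathit{fal}(\delta)\}).$$
Let $\mathcal V_\Delta(\delta)$ contain, for each world verifying $\delta$, the set of other conditionals of $\Delta$ that this world falsifies. Define $\mathcal F_\Delta(\delta)$ in the same way from the worlds falsifying $\delta$. Then $\kappa_\eta$ accepts $\delta\in\Delta$ iff
$$\eta_\delta>\min_{S\in\mathcal V_\Delta(\delta)}\eta(S)-\min_{S\in\mathcal F_\Delta(\delta)}\eta(S).\tag{1}$$
These constraints form the system $\mathit{CSP}(\Delta)$. We write $\mathit{Sol}(\Delta)$ for its solutions in $\mathbb N^\Delta$, and $\mathcal S(\Delta)$ for its solutions in $\mathbb R_{\ge0}^\Delta$. The restriction of a vector, or of a set of vectors, to $\Delta'\subseteq\Delta$ is denoted by $|_{\Delta'}$. Note that $\mathit{CSP}(\Delta')$ arises from $\mathit{CSP}(\Delta)$ by dropping the other constraints and setting the other impacts to zero.

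**Definition 1 (c-representation, skeptical c-inference [14, 1]).** The *c-representations* of $\Delta$ are the functions $\kappa_\eta$ with $\eta\in\mathit{Sol}(\Delta)$. A *query* $(B|A)$, where $A$ is satisfiable, *follows* from $\Delta$ if every c-representation of $\Delta$ accepts it.

We recall the notions of [20] that we need. The reduction $\theta$ deletes from the families in (1) all sets that are not inclusion-minimal. A subbase $\Delta'$ is *closed* in $\Delta$ if, for every $\delta\in\Delta'$, all remaining sets lie in $\Delta'$. Subbases $\Delta_1,\dots,\Delta_m$ covering $\Delta$ form a *conditional constraint splitting* with respect to $\theta$ given $\Delta_0$ if the sets $\Delta_i\setminus\Delta_0$ are pairwise disjoint and closed in the belief base $\Delta\setminus\Delta_0$. The splitting is *fully localized* if, moreover, $\Delta_0,\dots,\Delta_m$ are closed in $\Delta$.

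To describe repeated splitting, we arrange the parts in a tree.

**Definition 2 (decomposition).** A *decomposition* of a finite set $X$ is a tree with root $r$ and a *block* $X_t\subseteq X$ for each node $t$, such that the nodes containing any given element of $X$ form a nonempty subtree. The *pivot* $P_t$ of a node $t\ne r$ is the intersection of its block with that of its parent. The *width* $k$ is the largest size of a block, the *pivot size* $p$ is the largest size of a pivot, and the *height* $h$ is the largest distance from $r$.

**Definition 3 (c-solution splitting tree).** A *c-solution splitting tree* is a decomposition $(\Delta_t)$ of $\Delta$ such that
$$\mathit{Sol}(\Delta)=\{\eta\mid \eta|_{\Delta_t}\in\mathit{Sol}(\Delta_t)\text{ for all }t\}.\tag{2}$$
A query is *local* to $\Delta'\subseteq\Delta$ if, for every $\eta\in\mathit{Sol}(\Delta)$, it is accepted by $\kappa_\eta$ iff it is accepted by $\kappa_{\eta|_{\Delta'}}$.

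For two nodes, (2) is the definition of a *safe conditional c-solution splitting* in [20]. We do not require that subtrees split their own subbases. This makes the upper bounds stronger. The lower bound for paths will hold with this requirement too.

The problem **SolInf** asks whether a query local to $\Delta_r$ follows from $\Delta$. Its input consists of the tree, the systems $\mathit{CSP}(\Delta_t)$, and the two families of subsets of $\Delta_r$ that are falsified by the worlds verifying, respectively falsifying, the query. These data can be obtained with $O(k2^k)$ satisfiability tests per block.

**Definition 4 (syntax splitting tree).** A *syntax splitting tree* for $\Delta$ is a decomposition $(\Sigma_t)$ of $\Sigma$ such that the atoms of each conditional lie in a common block. A query is *local* if its atoms lie in $\Sigma_r$.

Each edge of such a tree yields a conditional syntax splitting [13] whose shared subsignature is the pivot. The problem **SynInf** asks, given $\Delta$, the tree and a local query, whether the query follows from $\Delta$.

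In both problems the input is assumed to have the stated properties, and algorithms need not check them. Some restriction on queries is necessary, since c-inference from the empty belief base is classical entailment.

**Example 1.** Let $\Delta=\{\delta_1:(\overline a|\top),\ \delta_2:(a|b),\ \delta_3:(\overline ab|c),\ \delta_4:(ac|d)\}$. Its constraints simplify to
$$0<\eta_1<\eta_2<\eta_3,\qquad \eta_4>\eta_1+\eta_3.$$
The subbase $\{\delta_1,\delta_2,\delta_3\}$ yields $0<\eta_1<\eta_2<\eta_3$. The subbase $\Delta_r=\{\delta_1,\delta_3,\delta_4\}$ yields $\eta_1,\eta_3>0$ and $\eta_4>\eta_1+\eta_3$. So the two form a c-solution splitting tree with pivot $\{\delta_1,\delta_3\}$.

The query $(a\,|\,a\overline c\vee\overline a\overline bc)$ is local to $\Delta_r$, and it is accepted iff $\eta_1<\eta_3$. It follows from $\Delta$, but not from $\Delta_r$. Thus even a local query requires information to cross the pivot.

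## 4 The Solution Space of c-Representations

In this section we show that the information crossing a pivot has a restricted shape. We first justify the use of real impacts.

**Definition 5 (cell).** A *cell* of $\mathbb R^N$ is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every linear form with coefficients in $\{-1,0,1\}$.

**Lemma 1.**

(a) *Every cell is convex and contains an integer vector with entries of absolute value at most $N\cdot N!$.*

(b) *Let $M\subseteq\mathbb R^2$ be the image of a union of cells under a map that is linear on each cell, with coefficients in $\{-1,0,1\}$. Apart from the origin, the boundary of $M$ consists of finitely many rays. Each is spanned by an integer vector with entries of absolute value at most $N\cdot N!$.*

*Proof.* A cell is the relative interior of a polyhedral cone contained in an orthant. By Cramer's rule, this cone is generated by integer vectors with entries of absolute value at most $N!$. The sum of a maximal linearly independent set of generators lies in the relative interior. This proves (a).

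The image of a cell is convex, and its closure is the cone generated by the images of the generators. In the plane, its boundary rays are therefore spanned by such images. The boundary of a finite union lies in the union of the boundaries, which gives (b). ∎

Every difference $\kappa_\eta(\omega)-\kappa_\eta(\omega')$ is a form with coefficients in $\{-1,0,1\}$, also after restriction to a subbase. Hence acceptance is constant on cells. By Lemma 1(a), we may replace $\mathit{Sol}$ by $\mathcal S$ in Definitions 1 and 3, and we do so from now on.

We also use Fourier–Motzkin elimination [19]. If a set is defined by a Boolean combination of homogeneous linear inequalities with integer coefficients bounded by $C$, then its projection along one coordinate has such a definition with coefficients bounded by $2C^2$. For a bounded number of variables and inequalities, it is computed in time polynomial in the bit length. Minima are handled by case distinctions.

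A set as in Lemma 1(b) with a bounded number of boundary rays has a *short description*. It lists these rays by primitive integer vectors, and states which rays and sectors belong to the set and whether the origin does. This takes $O(N\log N)$ bits. It is obtained from any description by inequalities by testing one point in each ray and sector that their lines cut out.

For a *prior* $\pi:\Omega\to\mathbb R$, let
$$\mathcal S^\pi(\Delta)=\{\eta\in\mathbb R^\Delta_{\ge0}\mid \pi+\kappa_\eta\text{ accepts every }\delta\in\Delta\}.$$
Thus $\mathcal S^0(\Delta)=\mathcal S(\Delta)$, and other priors correspond to c-revisions [14].

**Definition 6 (witness map, admissible order).** A *witness map* $w$ selects a world $w(\delta)\in\mathit{ver}(\delta)$ for each $\delta\in\Delta$. A linear order $\prec$ on $\Delta$ *fits* $w$ if every $w(\delta)$ falsifies only predecessors of $\delta$. An order is *admissible* if it fits some witness map.

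For a fixed prior $\pi$, put
$$K_w=\{\eta\ge0\mid(\pi+\kappa_\eta)(w(\delta))<(\pi+\kappa_\eta)(\omega)\text{ for all }\delta\in\Delta,\ \omega\in\mathit{fal}(\delta)\}.$$
Each $K_w$ is convex, and $\mathcal S^\pi(\Delta)$ is their union. Part (c) of the next lemma is the familiar tolerance criterion [10].

**Lemma 2.**

(a) *If $\prec$ fits $w$, and each $\eta_\delta$ exceeds $\sum_{\delta'\prec\delta}\eta_{\delta'}$ by more than $\max\pi-\min\pi$, then $\eta\in K_w$.*

(b) *If $K_w\ne\emptyset$, then some order fits $w$.*

(c) *A finite set of conditionals is consistent iff it has an admissible order.*

*Proof.* (a) The value of $\pi+\kappa_\eta$ at $w(\delta)$ is at most $\max\pi+\sum_{\delta'\prec\delta}\eta_{\delta'}$. At any world falsifying $\delta$, it is at least $\min\pi+\eta_\delta$.

(b) Take any $\rho$ with $\rho(w(\delta))<\rho(\mathit{fal}(\delta))$ for all $\delta$, and sort $\Delta$ by increasing $\rho(w(\delta))$. If $w(\delta)$ falsifies $\delta'$, then $\rho(w(\delta'))<\rho(w(\delta))$, so $\delta'\prec\delta$.

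(c) For one direction, apply the argument for (b) to an accepting function and its cheapest verifying worlds. For the other, use (a) with $\pi=0$. ∎

**Theorem 3 (connectedness).** *For every consistent $\Delta$ and every $\pi:\Omega\to\mathbb R$, the set $\mathcal S^\pi(\Delta)$ is nonempty and path-connected.*

*Proof.* For an order $\prec$, let $\eta^\prec$ assign the impact $(1+\max\pi-\min\pi)\,2^{i-1}$ to the $i$-th conditional. By Lemma 2(a), $\eta^\prec\in K_w$ whenever $\prec$ fits $w$. Nonemptiness follows with Lemma 2(c). By Lemma 2(b) and convexity, every point of $\mathcal S^\pi(\Delta)$ is joined by a segment to some $\eta^\prec$ with $\prec$ admissible. It remains to connect these vectors.

Let $\prec$ and $\prec'$ be different admissible orders, fitting $w$ and $w'$. Let $\Gamma$ be their longest common initial segment, and let $\delta$ be the next element in $\prec'$. Obtain $\prec''$ from $\prec$ by moving $\delta$ to the position directly after $\Gamma$. Obtain $w''$ from $w$ by replacing $w(\delta)$ with $w'(\delta)$.

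The world $w'(\delta)$ falsifies only members of $\Gamma$, and these precede $\delta$ in both $\prec$ and $\prec''$. No conditional other than $\delta$ loses a predecessor in passing from $\prec$ to $\prec''$. So both orders fit $w''$, and the segment from $\eta^\prec$ to $\eta^{\prec''}$ lies in $K_{w''}$. The admissible order $\prec''$ shares a longer initial segment with $\prec'$ than $\prec$ does. Repeating this step leads to $\eta^{\prec'}$. ∎

Nonemptiness already explains why closed subbases are so useful. The following statement is essentially the locality result of Wilhelm and Kern-Isberner [22]. We include it as the baseline for our comparison.

**Proposition 4.** *If $\Delta'$ is closed in $\Delta$, then $\mathcal S(\Delta)|_{\Delta'}=\mathcal S(\Delta')$. Hence a query local to $\Delta'$ follows from $\Delta$ iff it follows from $\Delta'$.*

*Proof.* For $\delta\in\Delta'$, the minima in (1) are determined by the inclusion-minimal sets, so they do not depend on impacts outside $\Delta'$. Thus $\delta$ has equivalent constraints in $\mathit{CSP}(\Delta)$ and $\mathit{CSP}(\Delta')$, which gives "$\subseteq$". Conversely, $\eta'\in\mathcal S(\Delta')$ is extended to a solution by any element of the nonempty set $\mathcal S^{\kappa_{\eta'}}(\Delta\setminus\Delta')$. ∎

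## 5 Inference along Conditional c-Solution Splittings

### 5.1 Bounded Height or Two Shared Conditionals

Fix a c-solution splitting tree. Finding one c-representation is easy for every pivot size and height.

**Proposition 5.** *An element of $\mathit{Sol}(\Delta)$ can be computed from the systems $\mathit{CSP}(\Delta_t)$ in time $f(k)\,n^{O(1)}$.*

*Proof.* An admissible order of $\Delta$ induces admissible orders of the blocks that agree on all pivots. Admissibility for $\Delta_t$ can be read off the families $\mathcal V_{\Delta_t}(\delta)$. Dynamic programming with at most $k!$ states per node therefore finds some family of admissible block orders that agree on all pivots.

Merge these orders from the root downwards. At node $t$, the elements of $\Delta_t\setminus P_t$ are new, so they can be inserted in accordance with the order of $\Delta_t$. Give the $i$-th conditional of the merged order the impact $2^{i-1}$. By Lemma 2(a), this solves every block, and by (2) it solves $\mathit{CSP}(\Delta)$. ∎

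For skeptical inference we need all solutions. Define, from the leaves upwards,
$$L_t=\{\eta\in\mathcal S(\Delta_t)\mid\eta|_{P_c}\in M_c\text{ for all children }c\text{ of }t\},\qquad M_t=L_t|_{P_t}.\tag{3}$$
The subtree at $c$ shares only $P_c$ with the rest of the tree. By induction, $L_t$ consists of the vectors on $\Delta_t$ that extend to a common solution of all blocks in the subtree at $t$. By (2), $L_r=\mathcal S(\Delta)|_{\Delta_r}$, and this set determines the answer to a local query.

**Proposition 6.** *SolInf is fixed-parameter tractable in $k+h$. For fixed $k$, it can be solved in time $2^{2^{O(h)}}n^{O(1)}$.*

*Proof.* Each $\mathcal S(\Delta_t)$ is defined with coefficients bounded by 1. Intersections do not increase this bound, and at most $kh$ variables are eliminated on the way from any node to the root. Hence all sets in (3) are definable with coefficients bounded by $C=2^{2^{kh}}$.

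In dimension at most $k$, there are at most $(2C+1)^k$ such linear forms. Their sign patterns divide space into $C^{O(k^2)}$ regions. Linear programming enumerates these regions, each with a sample point, in time $C^{O(k^2)}$. We store each set in (3) as a list of regions. A region belongs to $L_t$ iff its sample point does. A region belongs to $M_t$ iff its sample point has a preimage in some region of $L_t$, which is again decided by linear programming. Finally, we evaluate the query on the sample points of $L_r$. The total time is $C^{O(k^2)}n^{O(1)}$. ∎

For unbounded height, the coefficients and the number of regions can grow. For small pivots, Theorem 3 allows us to keep only one connected piece of each $M_t$.

**Proposition 7.** *For pivot size at most two, SolInf is fixed-parameter tractable in $k$.*

*Proof.* Compute a solution $\eta^0$ by Proposition 5. Define $\widehat L_t$ as in (3), but from sets $\widehat M_c$ in place of $M_c$. Let $\widehat M_t$ be the connected component of $\widehat L_t|_{P_t}$ that contains $\eta^0|_{P_t}$. We show by induction that this is well defined and that:

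1. $\mathcal S(\Delta)|_{P_t}\subseteq\widehat M_t\subseteq M_t$;
2. $\widehat M_t$ is open relative to $\mathbb R_{\ge0}^{P_t}$;
3. $\widehat M_t$ is the projection of a union of cells in the space of all impacts occurring in the subtree at $t$.

By (2) and claim 1 for the children, $\mathcal S(\Delta)|_{P_t}$ lies in $\widehat L_t|_{P_t}$. It contains $\eta^0|_{P_t}$ and is connected by Theorem 3, so it lies in $\widehat M_t$. The other inclusion in claim 1 follows from $\widehat L_t\subseteq L_t$.

Claim 2 holds because the constraints (1) are strict, and relative openness is preserved by finite intersections, projections and passage to components.

For claim 3, intersect $\mathcal S(\Delta_t)$ with the unions of cells supplied by the children, all viewed in the space of the subtree at $t$. The result is a union of cells that projects onto $\widehat L_t|_{P_t}$. Each cell has a convex projection, so each component is the projection of some of these cells.

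By claim 1, $\widehat L_r=L_r$. It remains to bound the cost. For $|P_t|\le1$ there are at most two possible sets $\widehat M_t$. For $|P_t|=2$, the set $\widehat M_t$ is connected, relatively open in the quadrant, and invariant under positive scaling. If it contains the origin, it is the whole quadrant. Otherwise its directions form an interval. So it has at most two boundary rays, and by claim 3 and Lemma 1(b) it has a short description.

Intersecting such sets for all children with the same pivot gives a set of the same kind, whose boundary rays are among the given ones. A block contains only $O(k^2)$ different pivots. Thus $\widehat L_t$ is described by a number of inequalities depending only on $k$, with coefficients of polynomial bit length. We eliminate at most $k$ variables, select the component of $\eta^0|_{P_t}$, and pass to its short description. This takes time $f(k)\,n^{O(1)}$ per node. At the root, elimination also decides whether some point of $\widehat L_r$ rejects the query. ∎

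In Example 1, the set passed to the root is the sector $0<\eta_1<\eta_3$.

### 5.2 Three Shared Conditionals

We now show that three impacts can carry an NP-hard computation along a path. One impact $u$ serves as a unit, and two impacts $x,y$ serve as registers. We first describe the computation by inequalities and then realize it by conditionals.

A *triangular system* has linearly ordered nonnegative variables and, for each variable $z$, one constraint
$$z>\min_{S\in V_z}\sum S-\min_{S\in F_z}\sum S.\tag{4}$$
Here $V_z$ and $F_z$ are nonempty families of sets of earlier variables. Right-hand sides of this form include $0$, sums, differences,
$$\max(w_1,w_2)=(w_1+w_2)-\min(w_1,w_2),\qquad x+\min(s_1,s_2)-s_1=\min(x+s_1,x+s_2)-s_1.$$

Our systems consist of *stages* $0,\dots,m$. Stage 0 introduces $u>0$, $x>0$ and $y>0$. Each later stage has one of the following forms. It introduces fresh *auxiliary variables* $w_i,s_i$, and replaces one or both registers by fresh variables $x',y'$. The first three forms may be applied to $y$ as well, and $\mu$ abbreviates $\min(s_1,s_2)$.

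| Stage | Constraints | Attainable new values |
|---|---|---|
| add | $w_1>x+u$, $\ x'>w_1$ | $x'>x+u$ |
| double | $w_1>x$, $\ w_2>x$, $\ x'>w_1+w_2$ | $x'>2x$ |
| halve | $w_1>0$, $\ w_2>x-w_1$, $\ x'>\max(w_1,w_2)$ | $x'>x/2$ |
| swap | $s_1>0$, $\ s_2>0$, $\ w_1>x+\mu-s_1$, $\ w_2>y+\mu-s_2$, $\ w_3>y+\mu-s_1$, $\ w_4>x+\mu-s_2$, $\ x'>\max(w_1,w_2)$, $\ y'>\max(w_3,w_4)$ | $x'>x$ and $y'>y$, or $x'>y$ and $y'>x$ |

The last column is immediate for the first three forms. For a swap, $s_1\le s_2$ forces $w_1>x$ and $w_3>y$, while $s_2\le s_1$ forces $w_2>y$ and $w_4>x$. Conversely, taking $s_2-s_1$ large permits $w_2=w_4=0$ and attains every pair with $x'>x$, $y'>y$. The other alternative is symmetric.

The NP-complete problem Partition [9] asks whether given positive integers with sum $2W$ can be divided into two parts of sum $W$.

**Lemma 8.** *From an instance of Partition one can compute in polynomial time a sequence of stages with the following property. The system has a solution whose final registers satisfy $\max(x,y)\le u$ iff the instance is positive.*

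*Proof.* By scaling, assume $u=1$. A *run* starts with the pair $(0,0)$ and performs the operations exactly: it adds 1, doubles or halves the relevant entry, and at a swap it may exchange the entries or leave them. By induction on the stages, the attainable register values are exactly the pairs that exceed the result of some run in both coordinates.

Choose the least $\ell$ with $2^\ell>2W$. For an integer $0\le a<2^\ell$, go through its $\ell$ bits, starting with the least significant one. For each bit, add if the bit is 1, and then halve. This sequence maps an entry $\xi$ to $(\xi+a)/2^\ell$. Followed by $\ell$ doublings, it adds $a$.

For each number $a$ of the instance, perform a swap stage and then add $a$ to $x$. Up to order, the results of the runs are now exactly the pairs of sums of the divisions into two parts. Finally, apply $\xi\mapsto(\xi+2^\ell-1-W)/2^\ell$ to both registers. For an integer $\xi$, the image is less than 1 iff $\xi\le W$. So some run ends below 1 in both coordinates iff the instance is positive. ∎

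Realizing (4) by conditionals needs care. A world that uses the impact of a conditional must falsify it, and it thereby enters the constraint of that conditional. We neutralize this effect by a second conditional for each variable, which makes all later worlds expensive and cancels in all later constraints.

Let $\Delta$ contain two conditionals $\delta_z,\gamma_z$ for each variable $z$. We write $z$ for the impact of $\delta_z$ and $g_z$ for that of $\gamma_z$. For each $z$, introduce the following worlds of *level* $z$, each of which also falsifies all $\gamma_{z'}$ with $z'$ earlier than $z$:

- for each $S\in V_z$, a world that verifies $\delta_z$ and $\gamma_z$ and falsifies $\delta_{z'}$ for $z'\in S$;
- for each $S\in F_z$, a world that falsifies $\delta_z$ and all $\delta_{z'}$ with $z'\in S$;
- a world that falsifies $\gamma_z$.

Add three *query worlds*. Each falsifies all $\gamma_z$. In addition they falsify $\{\delta_u,\delta_x\}$, $\{\delta_u,\delta_y\}$ and $\{\delta_x,\delta_y\}$, respectively, where $x,y$ are the final registers. The query is verified by the first two and falsified by the third. There are no other verifications or falsifications. The worlds are encoded by logarithmically many atoms, and no conditional applies to an unused world.

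Call $u$ and all versions of $x,y$ *register variables*. Let $R_\tau$ contain the three register variables current before stage $\tau$, with $R_0=\emptyset$, and let $R_{m+1}$ contain the final ones. For a set $I$ of stages and a set $R\supseteq\bigcup_{\tau\in I}R_\tau$ of register variables, put
$$\Delta[I,R]=\{\delta_z,\gamma_z\mid z\text{ is introduced in a stage of }I\}\cup\{\delta_z\mid z\in R\}.$$

**Lemma 9.** *The system $\mathit{CSP}(\Delta[I,R])$ is equivalent to the following conditions: (4) and $g_z>\min_{S\in V_z}\sum S$ for every $z$ introduced in $I$, and $z>0$ for every other $z\in R$.*

*Proof.* Set all absent impacts to zero. Let $G_z$ be the sum of the $g_{z'}$ with $z'$ earlier than $z$. Both $\delta_z$ and $\gamma_z$ have verification rank $G_z+\min_{S\in V_z}\sum S$. The falsification rank of $\gamma_z$ is $G_z+g_z$. Among the worlds of level $z$ that falsify $\delta_z$, the least rank is $G_z+z+\min_{S\in F_z}\sum S$. Any other world falsifying $\delta_z$ has a later level or is a query world, so its rank is at least $G_z+g_z+z$.

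Let $z$ be introduced in $I$. Then all variables in its constraint are present. The constraint of $\gamma_z$ is the stated one. It ensures that worlds outside level $z$ impose no condition on $\delta_z$, and the worlds of level $z$ impose exactly (4).

Let $z\in R$ be introduced elsewhere. The right-hand side of its constraint mentions only auxiliary variables of its own stage, and these are absent. Both minima are then zero, and the constraint of $\delta_z$ becomes $z>0$. ∎

**Proposition 10.** *SolInf is coNP-hard in each of the following cases:*

(a) *The tree is a path of width at most 19 and pivot size three. Moreover, cutting any subpath in two gives a safe conditional c-solution splitting of the union of its blocks.*

(b) *The tree has width at most 25 and height $O(\log n)$.*

*Proof.* Apply the construction to the system of Lemma 8. By Lemma 9, applied to all stages, the solutions of $\mathit{CSP}(\Delta)$ are the solutions of the triangular system together with sufficiently large $g_z$. Choosing values in order shows that solutions exist, so $\Delta$ is consistent.

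In every subbase containing $\delta_u$ and the conditionals of the final registers, the query is accepted iff $u+\min(x,y)<x+y$, that is, iff $u<\max(x,y)$. So the query is local to each such subbase. By Lemma 8, it follows from $\Delta$ iff the Partition instance is negative. All input data can be computed in polynomial time, since $\Omega$ has polynomial size.

(a) Take the blocks $\Delta[\{\tau\},R_\tau]$ for $\tau=0,\dots,m$, with root $m$. Each has at most $2\cdot8+3=19$ conditionals, each conditional occurs in consecutive blocks, and the pivots correspond to the sets $R_\tau$. The constraint (4) of a register variable $z$ implies $z>0$. Hence Lemma 9 shows that the system of any union of consecutive blocks is equivalent to the conjunction of the systems of these blocks. This gives (2) and the additional claim.

(b) We balance the path in the standard way. For an interval $[i,j]$ of stages with middle stage $\tau$, take the block $\Delta[\{\tau\},R_i\cup R_\tau\cup R_{j+1}]$. Its children are the nonempty intervals among $[i,\tau-1]$ and $[\tau+1,j]$, and the root is $[0,m]$. The width is at most $16+9$, and the height is at most $\log_2(m+1)$.

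The *lifetime* of a register variable is the interval from the stage introducing it to the last $\tau\le m+1$ for which it belongs to $R_\tau$. Its conditional $\delta_z$ occurs at exactly those nodes whose interval meets the lifetime while no child interval contains the lifetime. These nodes form a subtree. All other conditionals occur at one node only. Equation (2) follows from Lemma 9 as before. ∎

**Theorem 11 (dichotomy for c-solution splittings).** *Fix $k\ge19$ and $p,h\in\mathbb N\cup\{\infty\}$. Restricted to trees of width at most $k$, pivot size at most $p$ and height at most $h$, SolInf is solvable in polynomial time if $p\le2$ or $h<\infty$. It is coNP-complete otherwise.*

*Proof.* If the query does not follow, Lemma 1(a) provides a rejecting solution of polynomial bit length. It can be checked block by block, so SolInf is in coNP. The rest follows from Propositions 6, 7 and 10(a). ∎

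The exponential time hypothesis implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. Under this hypothesis, the doubly exponential dependence on $h$ in Proposition 6 is necessary for $k\ge25$. Indeed, by Proposition 10(b), a running time of $2^{2^{o(h)}}n^{O(1)}$ would solve every problem in NP in time $2^{n^{o(1)}}$.

The same belief bases show what happens to conditional constraint splittings when no safety condition is imposed.

**Proposition 12.** *Skeptical c-inference is coNP-hard for belief bases given with a conditional constraint splitting with respect to $\theta$, even if $|\Delta_0|=1$, every subbase has at most four conditionals, and the query is local to one subbase.*

*Proof.* Extend the above $\Delta$ by a conditional $\delta_0$ and by the following new worlds: one that verifies $\delta_0$ and falsifies all of $\Delta$, one that falsifies $\delta_0$ and verifies all of $\Delta$, and for each $\delta\in\Delta$ one that falsifies exactly $\delta_0$ and $\delta$.

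The constraint of $\delta_0$ is $\eta_{\delta_0}>\eta(\Delta)$. Under this constraint, no new world is cheaper than any old world. Hence the other constraints and the answer to the query are unchanged.

Once $\delta_0$ is removed, every family in (1) contains $\emptyset$, so every subbase is closed. Partition $\Delta$ into the three conditionals belonging to $R_{m+1}$ and singletons, and add $\delta_0$ to each part. This is a splitting as required, given $\{\delta_0\}$. ∎

## 6 Inference along Conditional Syntax Splittings

For a syntax splitting tree, (2) may fail, and the two sides of a pivot constrain each other. Nevertheless, connectedness again determines what has to cross a small pivot.

### 6.1 One Shared Atom or Height One

Assign each conditional to one node whose block contains its atoms. Conditionals with the same verifying and falsifying worlds can be merged without changing the set of c-representations, since only the sum of their impacts matters. We may therefore assume that at most $3^{2^k}$ conditionals are assigned to each node.

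**Proposition 13.** *For pivot size at most one, SynInf is fixed-parameter tractable in $k$.*

*Proof.* A subtree with empty pivot can be deleted. Its conditionals are consistent, their constraints are independent of the others, and they change the marginal on the remaining atoms only by a constant. Next, collect the children of a node that have the same pivot $\{a\}$ under a binary tree of new nodes with block $\{a\}$ and no conditionals. Each node now has at most $\max(k,2)$ children.

Let $[a]$ be the function that is 1 on models of $a$ and 0 elsewhere. For a node $t$ with pivot $\{a\}$, let $\Gamma_t$ be the set of conditionals assigned in its subtree, and put
$$M_t=\{(o,\ \kappa_\eta(a)-\kappa_\eta(\overline a))\mid o\in\mathbb R,\ \eta\in\mathcal S^{o[a]}(\Gamma_t)\}.$$
Here $o$ is the bias against $a$ coming from outside, and the second coordinate is the bias that the subtree produces.

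By Theorem 3 and continuity, the second coordinates for a fixed $o$ form an interval. Since $M_t$ is invariant under positive scaling, it has at most two boundary rays with $o>0$, two with $o<0$, and two with $o=0$. The pairs $(o,\eta)$ in its definition form a union of cells, and on each cell the map is as in Lemma 1(b). So $M_t$ has a short description.

To compute it, let $\{a_c\}$ be the pivot of a child $c$. Let $\zeta$ be the vector of impacts assigned to $t$ itself, and let $m_c$ be the bias produced by $\Gamma_c$. The atoms in the subtree at $c$ other than $a_c$ occur nowhere else. Up to a constant, the marginal of $o[a]+\kappa_\eta$ on $\Sigma_t$ is therefore
$$\rho=o[a]+\kappa_\zeta+\sum_c m_c[a_c].$$
Likewise, its marginal on the atoms of the subtree at $c$ is $o_c[a_c]+\kappa_{\eta|_{\Gamma_c}}$ up to a constant, where
$$o_c=\rho(a_c)-\rho(\overline{a_c})-m_c.$$
The sets $\Gamma_c$ are disjoint, so their impacts can be chosen separately. Hence $(o,m)\in M_t$ iff there are $\zeta\ge0$ and reals $m_c$ such that

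1. $\rho$ accepts the conditionals assigned to $t$;
2. $(o_c,m_c)\in M_c$ for every child $c$;
3. $m=\rho(a)-\rho(\overline a)-o$.

The numbers of variables and inequalities in this condition depend only on $k$, and the coefficients have polynomial bit length. Elimination yields the short description of $M_t$ in time $f(k)\,n^{O(1)}$. At the root, omit the term $o[a]$ and replace condition 3 by the requirement that $\rho$ rejects the query. The resulting condition is satisfiable iff the query does not follow. ∎

**Proposition 14.** *For height at most one and every fixed width $k$, SynInf is solvable in polynomial time.*

*Proof.* Call the atoms of a leaf outside $\Sigma_r$ *private*. Two leaves have the same *type* if they have the same pivot and their conditionals agree, as pairs of sets of worlds, after renaming private atoms. The number of types is bounded in terms of $k$.

A *plan* for a leaf $c$ selects, for each world over $\Sigma_r$, an assignment of the private atoms. It also selects a verifying world over $\Sigma_r\cup\Sigma_c$ for each conditional of $c$. A plan for the root selects, over $\Sigma_r$, a verifying world for each of its conditionals and a world falsifying the query. The number of plans per node is bounded in terms of $k$.

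Given plans for all nodes, we form a linear system in $\eta\ge0$. First, each selected private assignment must minimize the contribution of its leaf, given the world over $\Sigma_r$. Under these inequalities, the marginal rank of every world over $\Sigma_r$ or over $\Sigma_r\cup\Sigma_c$ is a known linear form. Second, each selected verifying world must be cheaper than all worlds falsifying its conditional. Third, the selected world falsifying the query must be no more expensive than any world verifying it.

A rejecting solution exists iff one of these systems is feasible. Permuting the plans among leaves of the same type only renames variables. So it suffices to specify how many leaves of each type follow each plan. This leaves $n^{f(k)}$ systems, each of which is decided by linear programming. ∎

### 6.2 Two Shared Atoms and Height Two

At bounded height we cannot use the long sequences of stages from Section 5.2. Instead, we obtain high precision from sums of fractions with small prime denominators, an idea due to Wojtczak [23].

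In the problem **Load**, each *item* $j$ has one, two or three *slots* $i$, each with a positive integer $d_i$ written in unary. Its *size* is $\sigma_j=\sum_i1/d_i$. Each item has a nonempty set of permitted sides among $X$ and $Y$. The question is whether the items can be put on permitted sides so that the total size on each side is less than 1.

**Lemma 15.** *Load is NP-hard.*

*Proof.* We reduce from Exact Cover by 3-Sets [9], with elements $1,\dots,v$ and sets $S_1,\dots,S_m$. Let $p_1,\dots,p_v$ be the first $v$ primes greater than $m$, which are polynomially bounded, and let $Q$ be their product. Put
$$s_j=\sum_{e\in S_j}\frac1{p_e},\qquad\tau_X=\sum_{e=1}^v\frac1{p_e},\qquad\tau_Y=\sum_{j=1}^m s_j-\tau_X.$$
Suppose that the sets indexed by $J$ cover $e$ exactly $n_e$ times. The equation $\sum_{j\in J}s_j=\tau_X$ says $\sum_e(n_e-1)/p_e=0$. Multiplying by $Q$ shows that $p_e$ divides $n_e-1$, and hence $n_e=1$. So the equation holds iff $J$ is an exact cover. As all terms are multiples of $1/Q$, it is equivalent to
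$$\sum_{j\in J}s_j<\tau_X+\frac1Q\quad\text{and}\quad\sum_{j\notin J}s_j<\tau_Y+\frac1Q.\tag{5}$$

Let $D=2v+2m+1$. For $Z\in\{X,Y\}$, the number $\beta_Z=D-\tau_Z-1/Q$ is a multiple of $1/Q$ between $v$ and $D+v$. By the Chinese remainder theorem, we can compute a representation $\beta_Z=r_0+\sum_e r_e/p_e$ with integers $0\le r_e<p_e$ and $0\le r_0\le D+v$.

Create $r_0$ items of size $1/D$ and $r_e$ items of size $1/(Dp_e)$ for each $e$, all with one slot and permitted only on side $Z$. For each $S_j$, create an item with denominators $Dp_e$, $e\in S_j$, permitted on both sides. If $J$ indexes the latter items put on side $X$, then both totals are less than 1 iff (5) holds. ∎

**Proposition 16.** *SynInf is coNP-hard for trees of width at most 14, pivot size two and height two.*

*Proof.* We construct a belief base and a query that fails to follow iff a given instance of Load is positive.

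*Construction.* We use four-valued attributes, each encoded by two atoms: one attribute $G\in\{0,U,X,Y\}$, and an attribute $H_i\in\{0,I,O,E\}$ for each slot $i$. The *default* value is 0 for an attribute and false for any other atom.

There are two kinds of conditionals. A *weight* on $\varphi$ is the conditional $(\overline\varphi|\top)$. The conditional $\mathrm{test}(\varphi,\chi,\xi)$ has a fresh atom $z$ of its own. It is verified by $\varphi\,\overline z\,\overline\xi$ and falsified by $z\chi\vee\xi$. We name each conditional by its impact.

The root has the attribute $G$, atoms $q_0,q_1,q_2$, and these conditionals:

- weights $u$ on $G=U$, $\ g$ on $(G\in\{X,Y\})\vee q_0$, and $g'$ on $q_1\vee q_2$;
- $c_Z=\mathrm{test}\big(G=Z,\ (G=U)\wedge q_0,\ q_1\big)$ for $Z\in\{X,Y\}$.

For each item $j$, the root has a child with $G$, the attributes $H_i$ of the slots of $j$, and atoms $a_j,b_j$. Let $\lambda_j$ be $a_j\vee b_j$ if both sides are permitted, $b_j$ if only $X$ is, and $a_j$ if only $Y$ is. The child has these conditionals:

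- weights $x_j$ on $a_j\vee(G=X)$ and $y_j$ on $b_j\vee(G=Y)$;
- for each slot $i$ of $j$, weights $v_i$ on $H_i=I$ and $g_i$ on $H_i\in\{O,E\}$;
- for each slot $i$ of $j$, $\ c_i=\mathrm{test}\big((G=U)\wedge(H_i=E),\ H_i=O,\ G\in\{X,Y\}\big)$;
- $c'_j=\mathrm{test}\big(\lambda_j\wedge\bigwedge_i(H_i=I),\ a_jb_j,\ G\in\{X,Y\}\big)$, where $i$ ranges over the slots of $j$.

For each of its slots $i$, this child has $d_i$ leaves $\ell$. Each has the attribute $H_i$, an atom $s_\ell$, and two conditionals:

- a weight $w_\ell$ on $s_\ell\vee(H_i=O)$;
- $e_\ell=\mathrm{test}(s_\ell,\ H_i=I,\ H_i=E)$.

Counting the atoms of the tests, the three kinds of blocks have 7, at most 14, and 4 atoms. Each pivot consists of the two atoms of one attribute. The query is $(\overline{q_1}\,|\,q_1\vee q_2)$.

*The constraints.* Resetting an attribute or atom to its default never causes a new falsification. For each formula used above, its rank under $\kappa=\kappa_\eta$ is therefore attained by making only the settings that one of its disjuncts requires.

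The default world verifies all weights and falsifies nothing. Such a minimal verifying world of a test falsifies only weights and tests located deeper in the tree. Thus the order "weights, leaf tests, item tests, root tests" is admissible, and the belief base is consistent by Lemma 2(c). Also, every weight with positive impact is accepted.

For each of our tests, the minimal models of $\varphi$ and of $\chi$ satisfy neither $z$ nor $\xi$. So a test with impact $c$ is accepted iff
$$\kappa(\varphi)<c+\kappa(\chi)\quad\text{and}\quad\kappa(\varphi)<\kappa(\xi).\tag{6}$$
Let $C$ be the sum of the impacts $c_i$ of all slots and $c'_j$ of all items. Let $t_j$ be the largest of those among $x_j,y_j$ that belong to a permitted side. After cancellation, the first inequalities in (6) read
$$w_\ell<e_\ell+v_i\qquad\text{for each leaf }\ell\text{ of slot }i,\tag{7}$$
$$u+\sum_{\ell\text{ of }i}e_\ell<c_i+\sum_{\ell\text{ of }i}w_\ell\qquad\text{for each slot }i,\tag{8}$$
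$$\sum_{i\text{ of }j}v_i<c'_j+t_j\qquad\text{for each item }j,\tag{9}$$
$$\sum_jx_j+C<c_X+u,\qquad\sum_jy_j+C<c_Y+u.\tag{10}$$
The query has verification rank $g'$ and falsification rank $g'+c_X+c_Y$. It is rejected iff $c_X=c_Y=0$.

*From a rejecting solution to an assignment.* By (7) and (8), $u<c_i+d_iv_i\le d_i(c_i+v_i)$. Together with (9), this gives
$$\sigma_ju<t_j+c'_j+\sum_{i\text{ of }j}c_i.$$
Put each item on a permitted side that attains $t_j$. Sum these inequalities over the items of one side and apply (10) with $c_X=c_Y=0$. The total size of that side, multiplied by $u$, is less than $u$. As $u>0$ by (10), the total size is less than 1.

*From an assignment to a rejecting solution.* Give every test the impact 0, and put
$$u=1,\qquad w_\ell=\frac1{d_i}+\varepsilon,\qquad v_i=\frac1{d_i}+2\varepsilon,\qquad g_i=2,\qquad g=4,\qquad g'=5.$$
Of $x_j$ and $y_j$, the one belonging to the side of $j$ gets the value $\sigma_j+7\varepsilon$, and the other gets $\varepsilon$. For small $\varepsilon>0$, all weights are positive and (7)–(10) hold.

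The second inequalities in (6) hold as well. For leaf tests, $\kappa(\varphi)<2\le\kappa(\xi)$. For item tests, $\kappa(\varphi)\le3<4\le\kappa(\xi)$. For root tests, $\kappa(\varphi)<5\le\kappa(\xi)$. So we have a real solution that rejects the query, and Lemma 1(a) provides an integer one. ∎

**Theorem 17 (dichotomy for conditional syntax splittings).** *Fix $k\ge14$ and $p,h\in\mathbb N\cup\{\infty\}$. Restricted to trees of width at most $k$, pivot size at most $p$ and height at most $h$, SynInf is solvable in polynomial time if $p\le1$ or $h\le1$. It is coNP-complete otherwise.*

*Proof.* For fixed $k$ and given impacts, the marginals of $\kappa_\eta$ on all blocks are computed in polynomial time by variable elimination along the tree [5]. With Lemma 1(a), this places SynInf in coNP. The rest follows from Propositions 13, 14 and 16. ∎

Consider the graph that joins two atoms whenever they occur in the same conditional or both occur in the query. In Proposition 16, this graph has treewidth at most 13. Deleting atoms block by block, starting at the root, shows that its tree-depth is at most $7+12+2=21$. Hence skeptical c-inference remains coNP-hard when both parameters are bounded.

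## 7 Related Work

The closest work is [20], which extends the splittings of [2]. It points out that a c-solution splitting allows the constraint systems to be built on the subbases, whereas a constraint splitting in general only localizes solving. Proposition 5 confirms the benefit for computing one c-representation. For skeptical inference, Proposition 4 and Theorem 11 show a difference in the other direction. A small closed subbase answers its local queries by itself, as was already observed for the safe sub-bases of [22]. A c-solution splitting into small blocks can leave such queries coNP-hard.

c-Inference respects safe and generalized safe conditional syntax splittings [3, 21], and c-LEG networks organize local computation on safely decomposed hypertrees [16]. Our results on syntax splitting trees impose no safety condition. The algorithms of Section 6.1 therefore apply without one, and Proposition 16 makes no claim about those safe classes.

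Eiter and Lukasiewicz [7] classify the complexity of several other entailment relations for conditional belief bases. Bounded treewidth gives tractability for abduction, circumscription and disjunctive logic programs [11], and for default and autoepistemic logic [17]. Heyninck [12] derives parameterized algorithms from trees of conditional independencies. In our hard instances, each single c-representation can be evaluated in polynomial time. The hardness comes entirely from quantifying over the impacts.

Several ingredients of our proofs are known. Admissible orders are a form of tolerance [10], and processing defaults by the ranks of their verifying worlds appears in the maximum entropy algorithm of Bourne and Parsons [4]. Proposition 6 parallels the tractability of integer programming for bounded tree-depth and bounded coefficients [8]. The prime denominators in Lemma 15 follow [23], and replacing a large coefficient by many shallow copies of a variable follows Eiben et al. [6]. We are not aware of earlier published versions of Theorems 3, 11 or 17.

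## 8 Conclusion and Future Work

We have classified skeptical c-inference along splitting trees by pivot size and height. The table summarizes the results for strongly consistent belief bases, given splittings, local queries, and a sufficiently large fixed bound on the block size.

| Splitting | Tractable | Intractable |
|---|---|---|
| fully localized constraint splitting ($\theta$) | reduces to one block | none |
| c-solution splitting tree | at most two shared conditionals, or bounded height | coNP-complete otherwise |
| syntax splitting tree | at most one shared atom, or height at most one | coNP-complete otherwise |
| conditional constraint splitting ($\theta$), not necessarily safe | reduces to one block if $\Delta_0=\emptyset$ | coNP-hard for one pivot conditional |

Both thresholds on the pivot size have the same cause. Two conditionals, or one atom, give a two-dimensional interface, on which connectedness and scaling leave only a bounded number of boundary rays. One further conditional or atom suffices to encode NP-hard problems.

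Several questions remain. The exponent in Proposition 14 depends on the width, and we do not know whether this is necessary. We have not optimized the widths 19 and 14, so smaller blocks may admit further tractable cases. We have also not addressed how to find c-solution splitting trees, or how the results extend to weakly consistent belief bases.

## References

1. C. Beierle, C. Eichhorn, G. Kern-Isberner, S. Kutsch. Properties of skeptical c-inference for conditional knowledge bases and its realization as a constraint satisfaction problem. *Ann. Math. Artif. Intell.* 83, 2018.
2. C. Beierle, J. Haldimann, G. Kern-Isberner. Semantic splitting of conditional belief bases. In *Logic, Computation and Rigorous Methods*, Springer, 2021.
3. C. Beierle, L.-P. Spiegel, J. Haldimann, M. Wilhelm, J. Heyninck, G. Kern-Isberner. Conditional splittings of belief bases and nonmonotonic inference with c-representations. *KR 2024*.
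4. R. A. Bourne, S. Parsons. Maximum entropy and variable strength defaults. *IJCAI 1999*.
5. R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artif. Intell.* 113, 1999.
6. E. Eiben, R. Ganian, D. Knop, S. Ordyniak, M. Pilipczuk, M. Wrochna. Integer programming and incidence treedepth. *IPCO 2019*; arXiv:2012.00079.
7. T. Eiter, T. Lukasiewicz. Default reasoning from conditional knowledge bases: Complexity and tractable cases. *Artif. Intell.* 124, 2000.
8. R. Ganian, S. Ordyniak. The complexity landscape of decompositional parameters for ILP. *Artif. Intell.* 257, 2018.
9. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
10. M. Goldszmidt, J. Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. *Artif. Intell.* 84, 1996.
11. G. Gottlob, R. Pichler, F. Wei. Bounded treewidth as a key to tractability of knowledge representation and reasoning. *Artif. Intell.* 174, 2010.
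12. J. Heyninck. An algebraic notion of conditional independence, and its application to knowledge representation. arXiv:2412.13712, 2024.
13. J. Heyninck, G. Kern-Isberner, T. Meyer, J. Haldimann, C. Beierle. Conditional syntax splitting for non-monotonic inference operators. *AAAI 2023*.
14. G. Kern-Isberner. *Conditionals in Nonmonotonic Reasoning and Belief Revision*. Springer, 2001.
15. G. Kern-Isberner, C. Beierle, G. Brewka. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. *KR 2020*.
16. G. Kern-Isberner, A. Hahn, L.-P. Spiegel, M. Wilhelm, C. Beierle. Safely decomposing conditional belief bases into c-LEG networks. *KR 2026*.
17. A. Meier, J. Schmidt, M. Thomas, H. Vollmer. On the parameterized complexity of default logic and autoepistemic logic. arXiv:1110.0623, 2011.
18. R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, vol. 2, 1999.
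19. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
20. L.-P. Spiegel, C. Beierle, G. Kern-Isberner, A. Hahn. Splitting belief bases conditionally based on constraints for c-representations and their solutions. arXiv preprint, November 2026.
21. L.-P. Spiegel, J. Haldimann, J. Heyninck, G. Kern-Isberner, C. Beierle. Generalized safe conditional syntax splitting of belief bases. *IJCAI 2025*.
22. M. Wilhelm, G. Kern-Isberner. Decomposing constraint networks for calculating c-representations. *AAAI 2024*.
23. D. Wojtczak. On strong NP-completeness of rational problems. arXiv:1802.09465, 2018.
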